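Claude

*Autonomous unpublished manuscript*

Research article

# A short proof of global convergence of a structured Dai-Liao conjugate gradient method for full-rank nonlinear least squares

**Abstract:** Garba et al. recently proved that their structured Dai-Liao (SFDL) conjugate gradient method for nonlinear least squares satisfies $\liminf_k\|g_k\|=0$. They assume a bounded level set and a Lipschitz continuous Jacobian $J$, with the eigenvalues of $J^\top J$ exceeding the safeguard constant of the method on that set. Their proof rests on an upper bound for a higher-order correction of the secant vector. We give a shorter, self-contained proof in which this correction is never estimated. The correction is parallel to the previous step, and therefore enters the search direction only through a denominator that the safeguard keeps away from zero. Under the same level-set and rank assumptions, with $J$ merely continuous near the level set, we obtain $\lim_k\|g_k\|=0$. An example shows that the original upper bound can fail in this setting.

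**Keywords:** nonlinear least squares; Dai-Liao method; structured secant vector; angle condition; global convergence

**Mathematics Subject Classification:** 65K05, 90C30, 90C53

## 1. Introduction

Given a residual map $r:\mathbb R^n\to\mathbb R^m$ with Jacobian $J$, the nonlinear least-squares (NLS) problem is

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2. \tag{1.1}$$

The gradient of $f$ is $g(x)=J(x)^\top r(x)$. Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $f_k,g_k,r_k,J_k$ denote values at $x_k$. A conjugate gradient (CG) method for (1.1) starts with $d_0=-g_0$ and computes

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.2}$$

where the stepsize $\alpha_k>0$ comes from a line search.

Structured methods retain the Gauss-Newton part $J^\top J$ of the Hessian and approximate the remainder. Dennis et al. [1] and Zhang et al. [2] did so in quasi-Newton methods, and Kobayashi et al. [3] and Dehghani and Mahdavi-Amiri [4] did so in CG methods. For general objectives, Dai and Liao [5] derived a family of parameters $\beta_k$ from the secant equation. Hager and Zhang [6] and Dai and Kou [7] studied members of this family that give descent for any line search. Narushima and Yabe [8] combined that device with modified secant equations.

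The SFDL method of Garba et al. [9] applies the Dai-Kou formula to a structured secant vector $\hat y_{k-1}$, which is $J_k^\top J_ks_{k-1}$ plus a safeguarded higher-order correction. Their main result [9, Theorem 3.10] states that $\liminf_k\|g_k\|=0$ when the level set is bounded and $J$ is Lipschitz continuous and uniformly of full column rank. The proof, which is the only one we know, establishes the two bounds

$$s_{k-1}^\top\hat y_{k-1}\ge M_2\|s_{k-1}\|^2,\qquad \|\hat y_{k-1}\|\le M_1\|s_{k-1}\|. \tag{1.3}$$

It then proves descent, bounds $\|d_k\|$, and quotes without proof a convergence criterion of the type due to Dai et al. [10]. The same pair of bounds drives the analyses for strongly convex functions in [6, 7].

The first bound in (1.3) is built into the method. The analytic work lies in the second, which requires a mean-value estimate of the correction for each residual [9, Lemmas 3.2 and 3.3]. Wu et al. [11] estimate the correction of their modified secant vector in a similar way.

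We show that the second bound is unnecessary. The search direction depends on $\hat y_{k-1}$ only through the ratio of its components across and along $s_{k-1}$. The correction does not affect the component across $s_{k-1}$, and the safeguard bounds the other component from below. Thus one identity replaces the estimates of the correction, of the secant vector and of $\beta_k$. This is the only step for which we claim novelty. The completion of the square that gives descent is the argument of [6, 7]. The passage from an angle condition to $g_k\to0$ goes back to Wolfe [12]; see Mannel [13] for a recent treatment without Lipschitz continuity. We prove both in full, so that no result beyond elementary calculus is quoted.

Section 2 recalls the method and derives the identity. Section 3 proves the convergence theorem. Section 4 gives an example and an iteration bound, and Section 5 concludes.

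## 2. Derivation of a reduced form of the search direction

Subsection 2.1 records the formulas of [9], Subsection 2.2 simplifies them, and Subsection 2.3 states the algorithm.

### 2.1. The structured secant vector

Fix $\omega>0$. For $k\ge1$, define

$$\vartheta_k=r_k^\top\big[6(r_k-r_{k-1})-(4J_{k-1}+2J_k)s_{k-1}\big], \tag{2.1}$$

$$\hat y_{k-1}=J_k^\top J_ks_{k-1}+\rho_k\frac{\vartheta_k}{\|s_{k-1}\|^2}s_{k-1},\qquad 
\rho_k=\begin{cases}1,&\text{if }\|J_ks_{k-1}\|^2+\vartheta_k\ge\omega\|s_{k-1}\|^2,\\0,&\text{otherwise.}\end{cases} \tag{2.2}$$

The SFDL parameter is

$$\beta_k=\frac{g_k^\top(\hat y_{k-1}-t_ks_{k-1})}{d_{k-1}^\top\hat y_{k-1}},\qquad t_k=\frac{\|\hat y_{k-1}\|^2}{s_{k-1}^\top\hat y_{k-1}}. \tag{2.3}$$

### 2.2. Splitting along the previous step

For a fixed $k\ge1$, write $s=s_{k-1}$ and $\hat y=\hat y_{k-1}$. When $s\ne0$, put

$$u=\frac{s}{\|s\|},\qquad \mu=\frac{s^\top\hat y}{\|s\|^2}.$$

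**Proposition 2.1.** *If $s\neq0$ and $\mu>0$, then $d_k$ is well defined and*

$$d_k=-g_k+\big(g_k^\top w-\|w\|^2g_k^\top u\big)u,\qquad\text{where}\quad w=\frac{(I-uu^\top)J_k^\top J_ku}{\mu}. \tag{2.4}$$

*Proof.* The component of $\hat y$ along $u$ is $\mu\|s\|u$. The correction in (2.2) is a multiple of $u$, so the component of $\hat y$ orthogonal to $u$ is $(I-uu^\top)J_k^\top J_ks=\mu\|s\|w$. Hence $\hat y=\mu\|s\|(u+w)$ and $t_k=\mu(1+\|w\|^2)$. As $d_{k-1}$ is a positive multiple of $u$, we get

$$\hat y-t_ks=\mu\|s\|\big(w-\|w\|^2u\big),\qquad \frac{d_{k-1}}{d_{k-1}^\top\hat y}=\frac{u}{\mu\|s\|}.$$

Inserting these into $d_k=-g_k+\beta_kd_{k-1}$ gives (2.4). □

In (2.4), the scalar $\vartheta_k$ appears only through the denominator $\mu$.

### 2.3. The SFDL algorithm

**Algorithm 1** (SFDL [9]). Choose $x_0\in\mathbb R^n$, $\omega>0$, $0<\delta<\sigma<1$ and $\varepsilon\ge0$. Set $d_0=-g_0$ and $k=0$.

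1. Stop if $\|g_k\|_\infty\le\varepsilon(1+|f_k|)$.
2. Choose any $\alpha_k>0$ that satisfies the strong Wolfe conditions
$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^\top d_k,\qquad |g(x_k+\alpha_kd_k)^\top d_k|\le-\sigma g_k^\top d_k. \tag{2.5}$$
3. Compute $x_{k+1}$ and $d_{k+1}$ from (1.2) and (2.1)–(2.3). Increase $k$ by one and return to Step 1.

The listing in [9] labels the quantities of Step 3 with $k$ instead of $k+1$; we follow the defining formulas of that paper. The choice $\varepsilon=0$ produces the full sequence to which the convergence theorem refers.

## 3. Global convergence analysis

We work under the following hypotheses.

**Assumption 3.1.**

(1) *The level set $\mathcal S=\{x: f(x)\le f_0\}$ is bounded.*

(2) *$\|J(x)v\|^2\ge\omega\|v\|^2$ for all $x\in\mathcal S$ and $v\in\mathbb R^n$.*

(3) *$r$ is continuous on $\mathbb R^n$ and continuously differentiable on an open set containing $\mathcal S$.*

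These hold in the setting of [9]. There, $\omega$ is chosen below a uniform lower bound $\lambda_{\min}$ for the eigenvalues of $J^\top J$ on $\mathcal S$, and $J$ is also required to be Lipschitz continuous near $\mathcal S$.

Since $\mathcal S$ is compact, we may define

$$K=\frac1\omega\max_{x\in\mathcal S}\|J(x)\|^2,\qquad c=\frac{3}{4(1+K+K^2)}.$$

**Lemma 3.2.** *Let Assumption 3.1 hold. Suppose that $k=0$, or that $k\geq1$, $x_k\in\mathcal S$ and $s_{k-1}\ne0$. Then $d_k$ is well defined and*

$$-g_k^\top d_k\ \ge\ \tfrac34\|g_k\|^2\ \ge\ c\,\|g_k\|\,\|d_k\|. \tag{3.1}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$ we have $\mu\ge\omega$, by the test in (2.2) if $\rho_k=1$ and by Assumption 3.1(2) if $\rho_k=0$. So (2.4) holds, with $\|w\|\le K$ because $I-uu^\top$ is an orthogonal projection. It follows from (2.4) that

$$-g_k^\top d_k=\tfrac34\|g_k\|^2+\big\|\tfrac12g_k-(g_k^\top u)w\big\|^2,\qquad \|d_k\|\le(1+K+K^2)\|g_k\|,$$

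which gives (3.1). □

The next theorem contains [9, Theorem 3.10].

**Theorem 3.3.** *Under Assumption 3.1, Algorithm 1 is well defined. If $\varepsilon>0$, it stops after finitely many iterations. If $\varepsilon=0$, it either stops at a stationary point or generates an infinite sequence with*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* *The steps exist.* This is standard (compare [14, Lemma 3.1]). Suppose that (3.1) holds at $x_k\in\mathcal S$ and that $g_k\ne0$. The continuous function

$$\psi(\alpha)=f(x_k+\alpha d_k)-f_k-\delta\alpha g_k^\top d_k$$

satisfies $\psi(0)=0$ and $\psi'(0)<0$, and it tends to $+\infty$ as $\alpha\to\infty$ because $f\ge0$. At a minimizer $\alpha$ of $\psi$ on $[0,\infty)$ we thus have $\alpha>0$ and $\psi(\alpha)<0$. Hence $x_k+\alpha d_k\in\mathcal S$ and $\psi'(\alpha)=0$. Since $\delta<\sigma$, this $\alpha$ satisfies (2.5). Every step satisfying (2.5) gives $x_{k+1}\in\mathcal S$ and $s_k\neq0$. By induction, Lemma 3.2 applies at every iterate.

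*Convergence.* The first condition in (2.5) and (3.1) give

$$f_k-f_{k+1}\ge\delta c\,\|g_k\|\,\|s_k\|. \tag{3.2}$$

The second condition gives $(g_{k+1}-g_k)^\top d_k\ge-(1-\sigma)g_k^\top d_k$. By (3.1) and the Cauchy-Schwarz inequality,

$$\|g_{k+1}-g_k\|\ge(1-\sigma)c\,\|g_k\|. \tag{3.3}$$

Fix $\eta>0$. As $g$ is uniformly continuous on the compact set $\mathcal S$, there is $h>0$ such that $\|g(x)-g(z)\|<(1-\sigma)c\eta$ whenever $x,z\in\mathcal S$ and $\|x-z\|<h$. By (3.3), an iteration with $\|g_k\|\ge\eta$ has $\|s_k\|\ge h$. By (3.2), it lowers $f$ by at least $\delta c\eta h$. Since $f_k$ is decreasing and nonnegative, the number of such iterations is at most

$$\frac{f_0}{\delta c\eta h}. \tag{3.4}$$

As $\eta$ is arbitrary, $g_k\to0$ along any infinite run. If $\varepsilon>0$, every executed iteration has $\|g_k\|>\varepsilon$, so the run is finite. □

**Remark 3.4.** Formula (2.1) was never used, so Theorem 3.3 remains true when the $\vartheta_k$ in (2.2) are arbitrary real numbers. The rank hypothesis was used only to obtain $\mu\ge\omega$ when $\rho_k=0$. If the method is changed to use $\hat y_{k-1}=(J_k^\top J_k+\omega I)s_{k-1}$ in that case, the same proof works without Assumption 3.1(2).

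## 4. An example and an application

Nothing in this section is needed for Theorem 3.3.

### 4.1. A run with an unbounded secant ratio

The following example shows that the second bound in (1.3) does not follow from Assumption 3.1. Thus Section 3 cannot be using it implicitly.

Take $n=1$, $r(x)=(x,\ 1+|x|^{3/2})^\top$, $x_0=1$ and $\varepsilon=0$, with the values $\delta=10^{-4}$, $\sigma=0.9$ and $\omega=10^{-8}$ used in [9]. Then $\mathcal S=[-1,1]$ and $J^\top J\ge1$, so Assumption 3.1 holds. Because $n=1$, we have $w=0$ and $d_k=-g_k$.

For $x>0$, the derivative $g(x)=x+\frac32x^{1/2}+\frac32x^2$ is increasing and satisfies $g(x)/16\le g(x/4)\le g(x)/2$. In particular,

$$f(x)-f(x/4)\ge\tfrac{3}{4}x\,g(x/4)\ge\tfrac1{16}\cdot\tfrac34x\,g(x).$$

The step from $x$ to $x/4$ therefore satisfies (2.5), and $x_k=4^{-k}$ is a run of Algorithm 1. Along this run, (2.1) gives

$$\vartheta_k=\tfrac38\big(1+x_k^{3/2}\big)x_{k-1}^{3/2}>0.$$

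Hence $\rho_k=1$, and

$$\frac{\|\hat y_{k-1}\|}{\|s_{k-1}\|}\ge\frac{\vartheta_k}{\|s_{k-1}\|^2}\ge\frac23x_{k-1}^{-1/2}=\frac{2^k}{3}\longrightarrow\infty.$$

There is no conflict with [9], since $J$ is not Lipschitz continuous at $0$.

### 4.2. An iteration bound

Under the hypotheses of [9], the gradient $g=J^\top r$ is locally Lipschitz continuous near $\mathcal S$, and hence Lipschitz continuous on this compact set. The count (3.4) then becomes explicit.

**Corollary 4.1.** *Let Assumption 3.1 hold, and let $g$ be Lipschitz continuous on $\mathcal S$ with constant $L_g>0$. For $\varepsilon>0$, the number of iterations of Algorithm 1 is at most*

$$\frac{L_gf_0}{\delta(1-\sigma)c^2\varepsilon^2}.$$

*Proof.* Take $\eta=\varepsilon$ and $h=(1-\sigma)c\varepsilon/L_g$ in (3.4). □

## 5. Conclusions

The convergence theorem for the SFDL method follows from one orthogonal splitting of the secant vector and the classical Wolfe argument. No estimate of the higher-order correction is required. For a bounded level set on which $J^\top J\succeq\omega I$, continuity of the Jacobian near that set suffices, and the whole sequence of gradients tends to zero. The proof relies on the correction being parallel to the previous step, so corrections in other directions need a separate analysis. We also leave open whether the unmodified method converges without the rank hypothesis when all its iterates are defined.

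## References

1. J. E. Dennis Jr., D. M. Gay, R. E. Welsch, An adaptive nonlinear least-squares algorithm, *ACM Trans. Math. Softw.*, **7** (1981), 348–368.
2. J. Z. Zhang, Y. Xue, K. Zhang, A structured secant method based on a new quasi-Newton equation for nonlinear least squares problems, *BIT Numer. Math.*, **43** (2003), 217–229.
3. M. Kobayashi, Y. Narushima, H. Yabe, Nonlinear conjugate gradient methods with structured secant condition for nonlinear least squares problems, *J. Comput. Appl. Math.*, **234** (2010), 375–397.
4. R. Dehghani, N. Mahdavi-Amiri, Scaled nonlinear conjugate gradient methods for nonlinear least squares problems, *Numer. Algorithms*, **82** (2019), 1–20.
5. Y. H. Dai, L. Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Appl. Math. Optim.*, **43** (2001), 87–101.
6. W. W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM J. Optim.*, **16** (2005), 170–192.
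7. Y. H. Dai, C. X. Kou, A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search, *SIAM J. Optim.*, **23** (2013), 296–320.
8. Y. Narushima, H. Yabe, Conjugate gradient methods based on secant conditions that generate descent search directions for unconstrained optimization, *J. Comput. Appl. Math.*, **236** (2012), 4303–4317.
9. B. D. Garba, M. Hassan, N. Zainuddin, H. Alhazmi, A. Aminu, N. Waeleh, R. B. Yunus, A structured family of Dai-Liao conjugate gradient methods with an adaptive parameter for nonlinear least squares, *AIMS Math.*, **11** (2026), 38083–38108. https://doi.org/10.3934/math.20261471
10. Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin, Y. X. Yuan, Convergence properties of nonlinear conjugate gradient methods, *SIAM J. Optim.*, **10** (1999), 345–358.
11. H. Wu, L. Wang, H. Zhang, An improved spectral conjugate gradient algorithm based on a modified Wolfe line search, arXiv:2302.09816, 2023.
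12. P. Wolfe, Convergence conditions for ascent methods, *SIAM Rev.*, **11** (1969), 226–235.
13. F. Mannel, A globalization of L-BFGS and the Barzilai-Borwein method for nonconvex unconstrained optimization, arXiv:2401.03805, 2024.
14. J. Nocedal, S. J. Wright, *Numerical optimization*, 2nd ed., New York: Springer, 2006.
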